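# The Torque Cost of Predefined-Time Control of the Furuta Pendulum: Matching Bounds and a Barrier Function Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predefined-time controllers for integrator chains have been applied to the Furuta pendulum through its linearization, whose worst-case peak torque for a deadline $T$ grows like $T^{-4}$. This paper determines the least peak torque for the nonlinear frictionless pendulum, up to constant factors, uniformly over $T\le1$ and all initial states with speed at most $1/T$. For an arm offset $r$, the linear law holds only while $|r|$ is at most of order $T^3$. Swing-up from the hanging position costs order $T^{-2}$. The most expensive rest position is the horizontal one, which costs order $T^{-2}\ln^2(1/T)$. When the mechanical parameters are known, a planned momentum and a barrier function give a continuous control that meets any deadline, with any prescribed accuracy, from any initial state. It needs no bound on the matched perturbation or on the uncertain control coefficient, and its worst-case peak tends to the optimal one as the target neighborhood shrinks.

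## 1. Introduction

Predefined-time control lets the designer choose the moment by which the state must be near the origin. Estrada, Pérez-Pinacho, Cruz-Ancona and Fridman [1] address this task for a chain of integrators with unknown perturbation bounds. They combine proportional navigation feedback [2], Lyapunov redesign and a barrier function [3]. Their experiment uses a Furuta pendulum, which becomes a chain of four integrators after linearization. Three questions determine how far the result can be taken on this plant:

1. Can every deadline be met by the nonlinear pendulum from every state?
2. How much torque must any controller spend?
3. Can a continuous control achieve that amount without knowing the perturbation bounds?

The linearization does not settle the first question. For example, a reaction wheel pendulum has a controllable linearization, but its angular momentum about the pivot changes only through gravity. No torque can remove this momentum arbitrarily fast.

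For linear systems, the second question was answered by Seidman and Yong [4,5]; see also [6, Section 1.2]. A controllable single-input system of order $n$ has worst-case peak cost of order $T^{-n}$ on the unit ball. The linear test transfers this upper bound to a nonlinear plant only in a neighborhood that depends on $T$.

Swing-up has been studied through energy control [7], comparisons of swing-up times [8], and iterative minimum-time computation for the rotary pendulum [9]. A time-optimal synthesis is known for the planar pendulum when the state of the pivot is ignored [10], and minimum-time estimates are known for weak torques [11]. I know of no earlier matching bounds for short deadlines that regulate all four states of the Furuta pendulum.

The contributions, for the frictionless model with known parameters, are as follows.

- The least peak torque is given by one explicit expression, up to constant factors, for $T\le1$ and initial speeds at most $1/T$.
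- The worst-case order from rest improves from $T^{-4}$ to $T^{-2}\ln^2(1/T)$. No controller can remove the logarithm.
- A barrier function controller answers the first and third questions affirmatively. Its worst-case peak approaches the best one available to a controller that knows the perturbation bounds.

Several tools are classical. The coordinates follow the normal forms of Olfati-Saber [12]. Steering by higher-order terms and a fixed point argument is described in [6,13]. Using terms quadratic in a large input comes from vibrational control [14], and the escape from the horizontal uses parametric resonance. The robustifying law follows barrier-function integral sliding mode control [15].

Section 2 states the problem and the lower bounds. Section 3 gives the design and the main theorems, Section 4 examines three scenarios, and Section 5 concludes. Appendix A contains the technical proofs.

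**Notation.** Angles are taken modulo $2\pi$ and represented in $(-\pi,\pi]$. The Euclidean norm is $|\cdot|$. The constants $c,C>0$ depend only on the mechanical parameters and may change between occurrences. We write $F\asymp G$ if $cG\le F\le CG$. A subscript $\theta$ denotes a derivative.

## 2. Problem Statement

Let $\varphi$ be the arm angle and $\theta$ the pendulum angle from the upright position. The model is
$$
\begin{aligned}
(a+d\sin^2\theta)\ddot\varphi-k\cos\theta\,\ddot\theta+2d\sin\theta\cos\theta\,\dot\varphi\dot\theta+k\sin\theta\,\dot\theta^2&=\tau,\\
b\ddot\theta-k\cos\theta\,\ddot\varphi-d\sin\theta\cos\theta\,\dot\varphi^2&=g\sin\theta,
\end{aligned}\tag{1}
$$
where $a,b,d,k,g>0$ and $ab>k^2$. In the notation of [1],
$$
a=J_r+m_pL_r^2,\qquad d=\tfrac14m_pL_p^2,\qquad b=J_p+d,\qquad k=\tfrac12m_pL_pL_r,
$$
and $g$ is $\tfrac12m_pL_p$ times the gravitational acceleration. The first coefficient is printed in [1] with $\cos^2\theta$. We use $\sin^2\theta$, which agrees with the velocity terms and the linearization given there.

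Write $v=(\dot\varphi,\dot\theta)$ and $x=(\varphi,\theta,v)$. The applied torque is
$$
\tau=(1+\delta_b(t))u+f(t).\tag{2}
$$

**Assumption 1.** The functions $f,\delta_b$ are measurable, with $|f|\le M$ and $|\delta_b|\le\varepsilon_b<1$ for unknown constants $M,\varepsilon_b$.

Define the nominal cost
$$
U_\varepsilon(x_0,T)=\inf\{\|\tau\|_{L^\infty(0,T)}:\ x(0)=x_0,\ |x(T)|\le\varepsilon\}.
$$

In the linearized model, $z_L=\theta-k\varphi/b$ is the first state of the integrator chain, and
$$
\ddot z_L=\frac gb\,\theta,\qquad (ab-k^2)\ddot\theta=ag\theta+k\tau .
$$
Integrating shows that any transfer of that model from rest to the origin in time $T\le1$ satisfies
$$
\max|\theta|\ge\frac{4b|z_L(0)|}{gT^2},\qquad \|\tau\|_\infty\ge\frac{c|z_L(0)|}{T^4}.\tag{3}
$$
Short deadlines thus force the linear model out of its range of validity.

For the nonlinear model on $|\theta|<\pi/2$, put
$$
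q=\operatorname{arsinh}(\tan\theta),\qquad z=q-k\varphi/b .
$$
Given a time unit $S\in(0,1]$, set $s=t/S$ and denote $d/ds$ by a prime. Velocities are multiplied by $S$, torque by $S^2$, and $g$ becomes $\mu g$ with $\mu=S^2$. Call the resulting system $(P_\mu)$, and its state $X=(\varphi,\theta,\varphi',\theta')$. We keep the letters $v,\tau$ for its velocity and torque, and also allow $\mu=0$. Define
$$
h_\mu(\zeta)=\min\{\zeta/\mu,\ \zeta^{1/3}\},\qquad h_0(\zeta)=\zeta^{1/3},
$$
$$
D_\mu(X)=\begin{cases}|\theta|+|\theta'|+h_\mu(|z|+|z'|),&|\theta|\le1,\\ 1,&|\theta|>1,\end{cases}
\qquad \gamma_\mu(X)=|\cos\theta|+|\theta'|+\mu .
$$

The next two propositions concern any solution of $(P_\mu)$ on $[0,1]$ with $0<\mu\le1$, $|\tau|\le U$, $|v(0)|\le1$ and $|X(1)|\le\varepsilon\le1$.

**Proposition 1.** $D_\mu(X(0))\le C\,(U+h_\mu(\varepsilon))$.

**Proposition 2.** $\ln^2\big(9/\gamma_\mu(X(0))\big)\le C\,(1+U)$.

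They express two different obstructions:

- Near the origin, $z$ is accelerated only by a weak gravity term and by cubic terms.
- Without gravity, the set $\Sigma=\{\cos\theta=0,\ \theta'=0\}$ is invariant under every torque. The torque can only amplify an existing deviation from it.

The design below shows that these obstructions account for the whole cost, up to a constant factor.

## 3. Control design and main result

The design has two parts: a nominal motion that reaches the origin by the deadline, and a barrier function that protects this motion against perturbations.

### 3.1 Predefined time reaching phase

The first lemma treats states near the origin, uniformly in the strength of gravity.

**Lemma 1.** There is $R_0\in(0,1)$ with the following property. If $\mu\in[0,1]$ and $R=D_\mu(X(0))\le R_0$, then some torque steers $(P_\mu)$ to the origin at time $3$, with $|\tau|+|X|\le CR$ throughout.

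The second lemma treats states away from $\Sigma$.

**Lemma 2.** For every compact set $\mathcal K$ disjoint from $\Sigma$, there are $\mu_{\mathcal K}\in(0,1]$ and $C_{\mathcal K}$ such that, for $0\le\mu\le\mu_{\mathcal K}$, every state in $\mathcal K$ can be steered to the origin in time at most $C_{\mathcal K}$ with $|\tau|\le C_{\mathcal K}$.

The third lemma leaves the vicinity of $\Sigma$.

**Lemma 3.** There are $\gamma_*>0$ and a compact set $\mathcal K_0$ disjoint from $\Sigma$ with the following property. If $\mu>0$, $|v|\le1$ and $\gamma_\mu(X)\le\gamma_*$, then $X$ can be steered into $\mathcal K_0$ in time at most $C\ln(9/\gamma_\mu(X))$ with $|\tau|\le C$.

### 3.2 Barrier function redesign

Put $A=a+d\sin^2\theta$ and $\Delta=bA-k^2\cos^2\theta>0$. The momenta and the kinetic energy are
$$
p=A\dot\varphi-k\cos\theta\,\dot\theta,\qquad m=b\dot\theta-k\cos\theta\,\dot\varphi,\qquad
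E=\frac{bp^2+2kpm\cos\theta+Am^2}{2\Delta}.
$$
System (1) is equivalent to $\dot p=\tau$ together with
$$
\dot\varphi=\frac{bp+km\cos\theta}{\Delta},\qquad
\dot\theta=\frac{kp\cos\theta+Am}{\Delta},\qquad
\dot m=-E_\theta+g\sin\theta .\tag{4}
$$
Write (4) as $\dot y=F(y,p)$, with $y=(\varphi,\theta,m)$. Its linearization is controllable from $p$, because there
$$
\dot z_L=m/b,\qquad \dot m=g\theta,\qquad \dot\theta=(kp+am)/(ab-k^2).
$$
Fix a row vector $K$ such that $p=Ky$ stabilizes this linearization.

Let $\tau_*$ be a bounded torque that steers $x_0$ to the origin at time $T$. Define
$$
p_r(t,y)=\begin{cases}p(0)+\int_0^t\tau_*,&t\le T,\\ \min\{t-T,1\}\,Ky,&t\ge T.\end{cases}
$$
Both expressions vanish at $t=T$. The control law is
$$
\sigma=p-p_r(t,y),\qquad u=-\frac{\sigma}{\beta-|\sigma|}.\tag{5}
$$

**Lemma 4.** Given $\varepsilon>0$, there is $\beta>0$, independent of $M$ and $\varepsilon_b$, such that under Assumption 1 the solution of (1), (2), (5) from $x_0$ exists for all $t\ge0$. It satisfies $|x(t)|<\varepsilon$ for $t\ge T$. The control is continuous, and
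$$
|u(t)|\le\frac{M+\max\{\|\tau_*\|_\infty,\varepsilon\}}{1-\varepsilon_b}.
$$

For the converse, a *causal controller* is any rule that assigns a measurable input $u$ to each perturbation pair, with $u|_{[0,t]}$ depending only on the perturbations on $[0,t]$. This includes every well-posed deterministic feedback. The rule may depend on $M$ and $\varepsilon_b$.

**Lemma 5.** Let $\varepsilon>0$ and $U_{2\varepsilon}(x_0,T)>0$. Suppose a causal controller ensures $|x(T)|\le\varepsilon$ and $|u|\le\bar u$ on $[0,T]$ for all perturbations with bounds $M,\varepsilon_b$. Then
$$
\bar u\ge\frac{M+U_{2\varepsilon}(x_0,T)}{1-\varepsilon_b}.
$$

### 3.3 Main result

For an initial state $x_0$ and a deadline $T$, let
$$
D=\begin{cases}|\theta_0|+T|\dot\theta_0|+\min\{\zeta/T^2,\ \zeta^{1/3}\},\quad \zeta=|z_0|+T|\dot z_0|,&|\theta_0|\le1,\\ 1,&|\theta_0|>1,\end{cases}
$$
$$
\ell=\ln\frac{9}{|\cos\theta_0|+T|\dot\theta_0|+T^2}.
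$$

**Theorem 1.** For all $T\in(0,1]$ and all $x_0$ with $T|v_0|\le1$,
$$
\boxed{\ U_0(x_0,T)\asymp \frac{D\,\ell^2}{T^2}\ }\tag{6}
$$
Under the same conditions, for $0\le\varepsilon\le1$,
$$
T^2U_\varepsilon(x_0,T)\ge cD\ell^2-Ch_{T^2}(\varepsilon).\tag{7}
$$
Moreover, $U_0(x_0,T)$ is finite for every state and every $T>0$.

**Proof.** The conditions on $T$ and $v_0$ give $D\le C$ and $\ell\ge\ln3>1$. We argue in three steps.

*A) Lower bound.* Use the time unit $S=T$, and put $U=T^2\|\tau\|_\infty$. Proposition 2 gives $\ell^2\le C_1(1+U)$. If $\ell^2\ge2C_1$, then $U\ge\ell^2/(2C_1)\ge cD\ell^2$. Otherwise $\ell$ is bounded, and Proposition 1 gives $D\ell^2\le C(U+h_{T^2}(\varepsilon))$. This proves (7) and the lower bound in (6).

*B) Upper bound when $D\le R_0/9$.* Use $S=T/3$. The scaled state satisfies $D_{S^2}(X)\le9D$. Lemma 1 gives $U_0\le CD/T^2$.

*C) Upper bound when $D>R_0/9$.* Apply Lemma 2 to
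$$
\mathcal K=\mathcal K_0\cup\{|v|\le1,\ |\cos\theta|+|\theta'|\ge\gamma_*/2\},
$$
and put $\mu_0=\min\{\mu_{\mathcal K},\gamma_*/2\}$. By Lemmas 2 and 3, if $0<\mu\le\mu_0$, every state with $|v|\le1$ can be steered to the origin with $|\tau|\le C_2$ in time at most $C_2\ln(9/\gamma_\mu(X))$.

Fix $L\ge1$ with $L^{-2}\le\mu_0$ and $C_2(3+2\ln L)\le L$. Use the time unit $S=T/(L\ell)$. Then $\gamma_{S^2}(X)\ge9e^{-\ell}/(L\ell)^2$, so the scaled duration is at most
$$
C_2(\ell+2\ln L+2\ln\ell)\le L\ell .
$$
The physical duration is therefore at most $T$, and zero torque keeps the state at the origin afterwards. The physical torque is at most $C_2L^2\ell^2/T^2\le CD\ell^2/T^2$.

For an arbitrary state and deadline, apply (6) with the deadline $\min\{T,1,1/|v_0|\}$. $\square$

**Theorem 2.** Suppose that the parameters in (1) are known and Assumption 1 holds. For every $x_0$, $T>0$ and $\varepsilon>0$, there is a controller (5), independent of $M$ and $\varepsilon_b$, whose control signal is continuous and which ensures
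$$
|x(t)|<\varepsilon\quad(t\ge T),\qquad \|u\|_\infty\le\frac{M+U_0(x_0,T)+\varepsilon}{1-\varepsilon_b}.
$$
If $x_0\ne0$, the infimum of the worst-case peak over all causal controllers achieving this confinement, including those that know $M$ and $\varepsilon_b$, tends to
$$
\frac{M+U_0(x_0,T)}{1-\varepsilon_b}\qquad\text{as }\varepsilon\to0 .
$$

**Proof.** By Theorem 1 we can choose $\tau_*$ with $\|\tau_*\|_\infty\le U_0+\varepsilon$. Lemma 4 gives the first assertion.

By Lemma 5, it remains to show that the monotone limit $U_*=\lim_{\varepsilon\to0}U_\varepsilon\le U_0$ equals $U_0$ and is positive. Choose torques whose norms tend to $U_*$ and whose endpoints tend to zero. A subsequence converges weak-$*$ to a torque of norm at most $U_*$. Along it the momenta $p$ converge uniformly, and hence so do the solutions of (4). The limit torque steers $x_0$ to zero, so $U_0\le U_*$. This torque is nonzero, since an unforced solution cannot reach an equilibrium from another state. $\square$

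**Remark.** Unlike the feedback in [1], controller (5) uses a motion planned from $x_0$ with the full model. Its width $\beta$ depends on $x_0,T,\varepsilon$ and may be very small. No robustness to unmatched perturbations or measurement noise is claimed.

## 4. Examples

The following scenarios start from rest, with $T\le1/2$. They are consequences of the estimates above and describe orders of growth, not numerical values for a particular device.

### 4.1 First scenario: displaced arm

Let $\theta_0=0$ and $\varphi_0=r$. Then
$$
U_0\asymp\min\{|r|\,T^{-4},\ |r|^{1/3}T^{-2}\}.
$$
The integrator chain predicts the right order exactly when $|r|=O(T^3)$. For small $|r|$, Lemma 1 also keeps both angles below $C|r|^{1/3}$ for every deadline. By (3), the linear model needs a tilt of at least $c|r|/T^2$.

### 4.2 Second scenario: tilted or hanging pendulum

For $\varphi_0=0$ and $\theta_0=0.5$, an initial tilt used in [1], the cost is of order $T^{-2}$. The linear model requires at least $cT^{-4}$. Complete swing-up from $\theta_0=\pi$, including positioning and stopping the arm, also costs order $T^{-2}$.

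### 4.3 Third scenario: horizontal pendulum

For $\theta_0=\pm\pi/2$ we have $D=1$ and $\ell=\ln(9/T^2)$, the largest possible value of $\ell$. Hence
$$
\sup_{x_0\text{ at rest}}U_0(x_0,T)\asymp T^{-2}\ln^2(1/T).
$$
Equivalently, under a large torque limit $\bar\tau$, the shortest deadline that can be guaranteed from all rest states has order $\bar\tau^{-1/2}\ln\bar\tau$.

## 5. Conclusion

Predefined-time confinement with unknown perturbation bounds extends from the linearized Furuta pendulum to the whole state space of the known frictionless model. For short deadlines, the nonlinear terms reduce the worst-case torque from rest from order $T^{-4}$ to order $T^{-2}\ln^2(1/T)$, and this order is optimal. The best constants and the effect of friction in the passive joint are not determined here.

## Appendix A. Technical proofs

### A.1 Three identities

Consider $(P_\mu)$ with $0\le\mu\le1$.

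First, $E\asymp|v|^2$ and $E'=\tau\varphi'+\mu g\theta'\sin\theta$. Lift the angles to $\mathbb R$ and put $N=\varphi^2+\theta^2+E$. Then
$$
|N'|\le C(N+\tau^2).\tag{8}
$$
In particular, a bounded torque never causes finite escape.

Second, on $|\theta|<\pi/2$ we have $\sinh q=\tan\theta$, $\tanh q=\sin\theta$ and $q''=\theta''/\cos\theta+q'^2\sin\theta$. Dividing the second equation of the model by $b\cos\theta$ gives
$$
z''=\frac{\mu g}{b}\sinh q+\tanh q\,\big[q'^2+\lambda(q'-z')^2\big],\qquad\lambda=\frac{bd}{k^2}.\tag{9}
$$
Conversely, any $q\in W^{2,\infty}$ and any solution $z$ of (9) define a motion, with $\tau$ given by the first equation of the model.

Third, put
$$
B=\frac\Delta A,\qquad W=\frac1A-\frac1{a+d}=\frac{d\cos^2\theta}{(a+d)A}.
$$
Substitute $\varphi'=(p+k\theta'\cos\theta)/A$ and $p'=\tau$ into the second equation. The terms in $p\theta'$ cancel, leaving
$$
B\theta''+\tfrac12B_\theta\theta'^2+\tfrac12p^2W_\theta=\frac{k\cos\theta}{A}\,\tau+\mu g\sin\theta.\tag{10}
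$$
Here $B\asymp1$, $W\asymp\cos^2\theta$ and $|W_\theta|\le C|\cos\theta|$.

### A.2 Proof of Proposition 1

Put $R=U+\varepsilon$. Since $D_\mu(X(0))\le C$ and $\varepsilon\le h_\mu(\varepsilon)$, we may assume that $R$ is below a fixed small constant.

Integrating (8) backwards from $s=1$ gives $|X(s)|\le CR\le1$ on $[0,1]$. Thus (9) applies and gives $|z''|\le C(\mu R+R^3)$. It follows that
$$
|z(0)|+|z'(0)|\le C(\varepsilon+\mu R+R^3).
$$
The function $h_\mu$ is increasing, concave and zero at zero, so it is subadditive. Also $h_\mu(\mu R)\le R$ and $h_\mu(R^3)\le R$. Therefore
$$
D_\mu(X(0))\le C(R+h_\mu(\varepsilon))\le C(U+h_\mu(\varepsilon)).\qquad\square
$$

### A.3 Proof of Proposition 2

Put $\nu=\sqrt{1+U}$ and
$$
H=\tfrac12B\theta'^2+\tfrac12(p^2+\nu^2)W .
$$
By (10),
$$
H'=\frac{k\tau\theta'\cos\theta}{A}+\mu g\theta'\sin\theta+\tfrac12\nu^2W_\theta\theta'+p\tau W .
$$
We have
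$$
|\tau|\le\nu^2,\qquad |\theta'|\le C\sqrt H,\qquad \nu|\cos\theta|\le C\sqrt H,\qquad \nu|p|W\le H .
$$
Hence $H'\le C\nu H+C\mu\sqrt H\le C\nu(H+\mu^2)$.

Write $\gamma=\gamma_\mu(X(0))$. Since $|p(0)|\le C$, we have $H(0)+\mu^2\le C\nu^2\gamma^2$. Since $|\theta(1)|\le1$, we have $H(1)\ge c\nu^2$. Gronwall's inequality gives $c\le e^{C\nu}\gamma^2$. As $\nu\ge1$ and $\gamma\le3$, this yields $0<\ln(9/\gamma)\le C\nu$. $\square$

### A.4 Proof of Lemma 1

We may assume $R>0$. Put $e(\rho)=\mu\rho+\rho^3$.

**Step 1: an a priori bound.** Fix $C_0$. On an interval of length at most $2$, suppose that $|q|+|q'|+|q''|\le C_0\rho$, and that initially $|z|+|z'|\le C_0e(\rho)$. For small $\rho$, and while $|z'|\le1$, equation (9) gives $|z''|\le C(e(\rho)+|z'|)$. By Gronwall's inequality the solution exists on the whole interval, and
$$
|z|+|z'|+|z''|\le Ce(\rho),\qquad |X|+|\tau|\le C\rho.\tag{11}
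$$
Here $C$ may also depend on $C_0$.

**Step 2: stopping the pendulum.** On $[0,1]$, let $q$ be the cubic polynomial with the given initial data and $q(1)=q'(1)=0$. The definition of $R$ gives $|q(0)|+|q'(0)|\le CR$ and $|z(0)|+|z'(0)|\le e(R)$. Step 1 yields
$$
|z(1)|+|z'(1)|\le Ce(R).
$$

**Step 3: two pulses.** Let $\chi(s)=s^2(1-s)^2$ and $\rho=LR$, with $L\ge1$ to be chosen. On $[j,j+1]$, for $j=1,2$, set
$$
q(s)=\alpha_j\chi(s-j),\qquad|\alpha_j|\le\rho .
$$
For small $\rho$, estimate (11) holds on $[1,3]$ with constants independent of $L$. Expanding (9), with $\chi$ evaluated at $s-j$, gives
$$
z''=\frac{\mu g}{b}\alpha_j\chi+(1+\lambda)\alpha_j^3\chi\chi'^2+O(\rho^2e(\rho)).
$$
Indeed, the Taylor remainders are $O(\mu\rho^3+\rho^5)$, and the terms containing $z'$ are $O(\rho^2e(\rho))$.

The leading term is symmetric about the midpoint of its interval. Its integral is $I_j=I(\alpha_j)$, where
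$$
I(\alpha)=c_1\mu\alpha+c_2\alpha^3,\qquad c_1,c_2>0 .
$$
The map $I$ is an odd increasing homeomorphism, also when $\mu=0$. We may therefore take $(I_1,I_2)\in[-I(\rho),I(\rho)]^2$ as the parameters. Integration gives
$$
\begin{aligned}
z'(3)&=z'(1)+I_1+I_2+O(\rho^2e(\rho)),\\
z(3)&=z(1)+2z'(1)+\tfrac32I_1+\tfrac12I_2+O(\rho^2e(\rho)).
\end{aligned}
$$
Consequently
$$
z(3)-\tfrac12z'(3)=I_1+r_1,\qquad \tfrac32z'(3)-z(3)=I_2+r_2,
$$
where $r_1,r_2$ depend continuously on $(I_1,I_2)$. Since $e(R)\le e(\rho)/L$ and $e(\rho)\asymp I(\rho)$,
$$
|r_j|\le C(L^{-1}+\rho^2)I(\rho).
$$
Choose $L$ large and then $R_0$ small, so that $|r_j|\le I(\rho)$. By Brouwer's theorem, the map $(I_1,I_2)\mapsto-(r_1,r_2)$ has a fixed point in the square. At this point $z(3)=z'(3)=0$. Also $q(3)=q'(3)=0$, so $X(3)=0$. The required bounds follow from (11). $\square$

### A.5 Proof of Lemma 2

Near the origin, $D_\mu(X)\le C|X|^{1/3}$. Hence Lemma 1 applies on an open ball $\mathcal N$ about the origin that does not depend on $\mu$.

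Let $\mathcal C$ be the set of states that $(P_0)$ can steer to zero in finite time with bounded torque. It contains $\mathcal N$, so it is open by continuous dependence. We show that it contains every state outside $\Sigma$.

**Step 1: membership does not depend on $\varphi$ or $p$.** The equations are invariant under translation of $\varphi$. Finitely many translated applications of Lemma 1 therefore steer any state $(\varphi,0,0,0)$ to zero. Thus $\mathcal C$ is invariant under translation of $\varphi$.

A constant torque on an interval of length $s_0$ can produce any given change of $p$, while $y$ changes by $O(s_0)$ as $s_0\to0$. Since $\mathcal C$ is open, it has the form $\mathcal Y\times\mathbb R$ in the coordinates $(y,p)$, with $\mathcal Y$ open. In particular, if a trajectory with constant $p$ ends in $\mathcal Y$, then it starts in $\mathcal Y$.

**Step 2: changing $m$.** By (4) without gravity,
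$$
m'=G(\theta)p^2+O(|pm|+m^2),\qquad G(\theta)=\frac{b(bd+k^2)\sin\theta\cos\theta}{\Delta^2}.
$$
Hold $p$ constant for a time $r/p^2$, where $r\ge0$. In the time variable $p^2s$, the vector field is $(0,0,G(\theta))+O(1/p)$, uniformly for bounded $m$. As $p\to\infty$, the endpoint tends to $(\varphi,\theta,m+rG(\theta))$. Since $\mathcal Y$ is open,
$$
(\varphi,\theta,m+rG(\theta))\in\mathcal Y\ \Longrightarrow\ (\varphi,\theta,m)\in\mathcal Y.\tag{12}
$$

**Step 3: all states outside $\Sigma$.** Choose $\theta_*\in(0,\pi/2)$ so small that $(\varphi,\pm\theta_*,0)\in\mathcal Y$ for all $\varphi$. By (12), $\mathcal Y$ contains $(\varphi,\theta_*,m)$ for $m<0$, and $(\varphi,-\theta_*,m)$ for $m>0$. There are three cases.

- If $m\ne0$, take $p=0$. Then $E=Am^2/(2\Delta)$ is conserved and $\theta'=Am/\Delta$. So $m$ keeps its sign, $\theta$ traverses the circle, and the trajectory meets one of the points just found.
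- If $m=0$ and $\sin\theta\cos\theta\ne0$, implication (12) reduces the claim to the first case.
- If $m=0$ and $\sin\theta=0$, take $p=1$. Then $\theta'\ne0$, and after a short time one of the previous cases applies.

The remaining states have $m=\cos\theta=0$. They form exactly $\Sigma$.

**Step 4: uniformity.** Each point of $\mathcal K$ has a bounded torque that steers it to zero for $\mu=0$. The same torque steers all nearby states into $\mathcal N$ for all sufficiently small $\mu$. Take a finite subcover of $\mathcal K$ and finish each motion with Lemma 1. $\square$

### A.6 Proof of Lemma 3

By the symmetry $(X,\tau)\mapsto(-X,-\tau)$, we may write $\theta=\pi/2+\eta$ with $\eta$ small. Put $\xi=(\eta,\eta')$ and $\gamma=\gamma_\mu(X)$. The initial value $\xi_0$ satisfies $|\xi_0|+\mu\asymp\gamma$.

Prescribe a Lipschitz arm velocity $w=\varphi'$. Then
$$
b\eta''=-kw'\sin\eta-dw^2\sin\eta\cos\eta+\mu g\cos\eta.\tag{13}
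$$
The torque is bounded whenever $w,w',\xi$ are bounded. Let $\Phi_w$ be the transition matrix, acting on $\xi$, of
$$
b\eta''=-(kw'+dw^2)\eta.\tag{14}
$$

**Step 1: every direction can be amplified.** With $\tilde m=b\eta'+kw\eta$, equation (14) becomes
$$
\binom{\eta}{\tilde m}'=\frac1b\begin{pmatrix}-kw&1\\-(k^2+bd)w^2&kw\end{pmatrix}\binom{\eta}{\tilde m}.\tag{15}
$$
The square of the coefficient matrix is $-(d/b)w^2$ times the identity. For constant $w>0$, the transition matrix over a quarter period is therefore
$$
\frac1{\sqrt{bd}}\begin{pmatrix}-k&1/w\\-(k^2+bd)w&k\end{pmatrix}.
$$
The image of a nonzero vector becomes arbitrarily large: let $w\to\infty$ if $\eta\ne0$, and $w\to0$ if $\eta=0$.

Replace the constant profile by a trapezoid that vanishes at both ends. Since (15) does not contain $w'$, its transition matrix converges as the ramps shrink. At both ends $\tilde m=b\eta'$. Thus every unit vector $\xi$ has a trapezoidal pulse with $|\Phi_w\xi|>4$. By compactness of the unit circle, a fixed finite family of pulses suffices.

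**Step 2: nonlinear estimates.** Consider these pulses and the braking profiles $w(s)=(1-s)w_0$ on $[0,1]$, where $|w_0|\le1$. Their durations and their $W^{1,\infty}$ norms are uniformly bounded. The right sides of (13) and (14) differ by $O(\eta^2+\mu)$. Gronwall's inequality gives $C_1\ge1$ such that, for initial value $\xi$ and final value $\xi^+$,
$$
\sup_s|\xi(s)|\le C_1(|\xi|+\mu),\qquad
|\xi^+-\Phi_w\xi|\le C_1(|\xi|^2+\mu),\qquad
\|\Phi_w^{-1}\|\le C_1.\tag{16}
$$
Put $r_0=1/(2C_1^2)$. If the arm is at rest and $C_1\mu\le|\xi|\le r_0$, a suitable pulse therefore gives
$$
|\xi^+|\ge2|\xi|,\qquad\sup_s|\xi(s)|\le1,\tag{17}
$$
and leaves the arm at rest.

**Step 3: starting the amplification.** Take $\gamma_*$ small enough that $|\xi_0|\le r_0$, and brake the arm. By (16), the resulting value $\xi_1$ satisfies
$$
\frac{|\xi_0|}{2C_1}-C_1\mu\le|\xi_1|\le C\gamma .
$$
In particular, $\gamma\le C(|\xi_1|+\mu)$.

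If $|\xi_1|\ge C_1\mu$, put $\xi_2=\xi_1$. Otherwise, hold the arm fixed for the time $4bC_1/g$ and call the result $\xi_2$. During this wait $b\eta''=\mu g\cos\eta$, so $|\xi|\le C\mu$, and $\cos\eta\ge1/2$ if $\gamma_*$ is small. Hence $\eta'$ increases by at least $2C_1\mu$, and $|\xi_2|\ge C_1\mu>|\xi_1|$.

In both cases, after decreasing $\gamma_*$ if necessary,
$$
\max\{C_1\mu,\ c\gamma\}\le|\xi_2|\le C\gamma\le r_0 .
$$

**Step 4: escape.** Apply (17) until $|\xi|>r_0$. This takes at most $C\ln(9/\gamma)$ pulses, each with bounded duration and torque. The final state belongs to
$$
\mathcal K_0=\bigcup_\pm\{\varphi'=0,\ r_0\le|(\theta\mp\pi/2,\theta')|\le1\},
$$
which is compact and disjoint from $\Sigma$. $\square$

### A.7 Proof of Lemma 4

**Step 1: choice of $\beta$.** Regard $\sigma$ as an arbitrary signal with $|\sigma|\le\beta$ in
$$
\dot y=F(y,p_r(t,y)+\sigma).
$$
Let $V=y^TPy$ be a Lyapunov function for the stabilized linearization. For $t\ge T+1$ and small $y,\beta$,
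$$
\dot V\le-c|y|^2+C\beta|y|.
$$
Given a small $\varepsilon_1>0$, choose a sublevel set of $V$ inside $\{|y|\le\varepsilon_1\}$. For small $\beta$, it is forward invariant from time $T+1$ on.

When $\sigma=0$, the solution is the planned motion, which vanishes on $[T,T+1]$. By continuous dependence, for small $\beta$ the solution stays near the planned motion on $[0,T+1]$, and inside the chosen sublevel set on $[T,T+1]$. Thus $|y|\le\varepsilon_1$ for all $t\ge T$.

It follows that, almost everywhere for $t\ge T$,
$$
|x|+\left|\tfrac{d}{dt}p_r\right|\le C(\varepsilon_1+\beta).
$$
Choose $\varepsilon_1$, and then $\beta$, to make the right side smaller than $\varepsilon$. These choices do not involve $M$ or $\varepsilon_b$. On the whole time axis we then have
$$
\left|\tfrac{d}{dt}p_r\right|\le Q:=\max\{\|\tau_*\|_\infty,\varepsilon\}.
$$

**Step 2: the barrier is not reached.** Since $\sigma(0)=0$, the closed loop has a maximal solution in $|\sigma|<\beta$, and Step 1 applies to it. Along this solution,
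$$
\dot\sigma=-(1+\delta_b)\frac{\sigma}{\beta-|\sigma|}+f-\frac{d}{dt}p_r .
$$
Put $\bar u=(M+Q)/(1-\varepsilon_b)$. Then $|\sigma|$ decreases whenever $|u|>\bar u$. Consequently
$$
|u|\le\bar u,\qquad |\sigma|\le\frac{\beta\bar u}{1+\bar u}<\beta .
$$
The state is bounded and stays away from the barrier. The solution is therefore global, and $u$ is continuous. $\square$

### A.8 Proof of Lemma 5

We have $\bar u>0$, since otherwise zero torque would reach the target. Set
$$
\delta_b=-\varepsilon_b,\qquad\kappa=\min\{1-\varepsilon_b,\ M/\bar u\}.
$$
For a delay $t_d>0$, let $f=0$ on $[0,t_d]$ and $f(t)=-\kappa u(t-t_d)$ on $(t_d,T]$. Causality defines this perturbation successively on intervals of length $t_d$, and $|f|\le M$.

Compare the resulting motion with the motion from $x_0$ under the torque
$$
\tilde\tau=(1-\varepsilon_b-\kappa)u .
$$
Their momenta $p$ differ by $\kappa\int_{\max\{0,t-t_d\}}^tu$, whose absolute value is at most $Mt_d$. By (8), both motions remain in a compact set independent of $t_d$. Gronwall's inequality in (4) shows that their endpoints differ by $O(t_d)$.

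For small $t_d$, the torque $\tilde\tau$ therefore reaches $\{|x|\le2\varepsilon\}$ at time $T$. Hence
$$
0<U_{2\varepsilon}(x_0,T)\le\|\tilde\tau\|_\infty\le\max\{0,\ (1-\varepsilon_b)\bar u-M\},
$$
which proves the claim. $\square$
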